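\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Tavg}{T_{\mathrm{avg}}}

\title{The Order of the Optimal Saving in Generalized Random Access\\
for Long Linear Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
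\maketitle

\begin{abstract}
In the generalized random access problem, columns of a rank-$k$ generator matrix are drawn uniformly with replacement until their span contains $m$ requested information vectors. Gruica, Petrillo and Zullo proved that the expected number of draws, averaged over the requests, is at least $m(k+1)/(m+1)$. Equivalently, an encoder saves at most $\frac{k}{m+1}(1-\frac mk)$ draws with respect to $k$. We show that the optimal saving, over all lengths and all finite fields, is $\frac km(1-\frac mk)^k$ up to absolute constant factors. This holds for all $1\le m\le k$, both on average and for the worst request. The leading constant is $1/e$ when $k\to\infty$ and $(1+\gamma)\ln k\le m<k$, for fixed $\gamma>0$. It is $1/2$, over every fixed finite field, when first $k$ and then $m$ tends to infinity. We also treat a fixed rate $0<R<1$, with $m$ large and fixed and $k\to\infty$. There the best average over all finite fields lies below the systematic MDS value by $k(1-R)^{m(1-R)/R}$, up to a factor polynomial in $m$.
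\end{abstract}

\medskip
\noindent\textbf{Keywords.} DNA storage; random access; linear codes; MDS codes; LT codes; matroid rank; random matchings.

\medskip
\noindent\textbf{MSC 2020.} 94B05, 94B65, 05B35, 60C05.

\section{Introduction}

A DNA storage system is read by sampling strands from an unordered pool, and the cost of a query is governed by the number of reads. In the model of Bar-Lev, Sabary, Gabrys and Yaakobi \cite{BSGY}, the strands are the columns of a generator matrix $G\in\F_q^{k\times n}$. The $i$-th information symbol becomes available when $e_i$ lies in the span of the columns read so far. Recovering all symbols takes at least $k$ reads, and long MDS codes approach this value. One therefore asks how many of these $k$ reads can be saved when only some symbols are requested.

For a single symbol, a positive fraction can be saved; see \cite{BSGY,GBRY,GMZ,BEGGTY,WY} for constructions and bounds. Hofmeister, Bitar and Yaakobi \cite{HBY} reached about $0.7869k$ reads with LT codes and proved an asymptotic lower bound $\pi k/4$ for these codes under peeling. Bar-Lev, Elishco and Gabrys \cite{BEG} extended this bound to optimal decoding of symmetric ensembles of bounded column weight. Requests made of blocks of a fixed partition into files are studied in \cite{AGY,BarLev,VB}.

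Gruica, Petrillo and Zullo \cite{GPZ} considered all requests of a given size $m$. They introduced the worst-case and average expectations $\Tmax^{(m)}(G)$ and $\Tavg^{(m)}(G)$, and proved that both are at least
\[
\frac{m(k+1)}{m+1}=k-\frac{k}{m+1}\Bigl(1-\frac mk\Bigr),
\]
with a refinement for each length $n$. We know of no better universal bound in the literature for general $m$.

Our main result, Theorem~\ref{thm:main}, determines the order of the optimal saving. There are absolute constants $c,C>0$ such that, for all $1\le m\le k$,
\[
k-C\,\frac km\Bigl(1-\frac mk\Bigr)^{k}
\le \inf_G\Tavg^{(m)}(G)\le\inf_G\Tmax^{(m)}(G)\le
k-c\,\frac km\Bigl(1-\frac mk\Bigr)^{k},
\]
where $G$ ranges over encoders of all lengths over all finite fields. Thus the saving decays exponentially in $m$, whereas the bound of \cite{GPZ} decays like $1/m$. For instance, when $m=\lceil\ln k\rceil$ the earlier bound allows a saving of about $k/\ln k$ reads, and the true saving tends to zero.

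We also find the leading constant in two regimes. It is $1/e$ when $k\to\infty$ and $(1+\gamma)\ln k\le m<k$, for fixed $\gamma>0$ (Theorem~\ref{thm:large}). It is $1/2$ when first $k$ and then $m$ tends to infinity, and in this regime the field may be fixed (Theorem~\ref{thm:fixed}). Finally, let the rate tend to $R\in(0,1)$, with $m$ large and fixed and $k\to\infty$. We show that the best average over all fields improves on systematic MDS encoders by $k(1-R)^{m(1-R)/R}$, up to a factor polynomial in $m$ (Theorem~\ref{thm:rate}). The length-dependent bound of \cite{GPZ} leaves a gap of order $k/m$ here.

Our main tool is the concavity of the expected rank in the sampling distribution. It is due to Dughmi, Roughgarden and Yan \cite{DRY} for Poisson sampling and to Dughmi \cite{Dughmi} for a fixed number of samples; see also \cite{Kov}. We represent a request $I$ by a random vector supported on $I$. Concavity then compares an arbitrary encoder with the one whose columns are the requests themselves, and the rank of the latter is a matching number. For a fixed rate we take a tangent in the direction of a scaled basis, as Esfandiari and Hajiaghayi do in another context \cite[Lemma~13]{EH}, and strengthen it by an integrality argument.

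\paragraph{Organization.}
Section~\ref{sec:model} fixes the notation and recalls the bounds of \cite{GPZ}. Section~\ref{sec:formulae} collects formulae for the expectation and the rank. Section~\ref{sec:bounds} proves the universal lower bounds. Section~\ref{sec:mixed} gives matching encoders and treats large requests. Sections~\ref{sec:lt} and~\ref{sec:mds} treat fixed request size and fixed rate. Section~\ref{sec:discussion} contains comparisons and open questions.

\section{The generalized random access problem}\label{sec:model}

Let $1\le m\le k\le n$ and let $G\in\F_q^{k\times n}$ have rank $k$. Columns are drawn independently and uniformly, and $V_s$ is the span of the first $s$ draws. For $I\subseteq[k]$ put $E_I:=\langle e_i:i\in I\rangle$.

\begin{definition}[\cite{GPZ}]
Let $\tau_I(G):=\min\{s:E_I\subseteq V_s\}$. The maximum and the average of $\E[\tau_I(G)]$ over all $I$ with $|I|=m$ are denoted by $\Tmax^{(m)}(G)$ and $\Tavg^{(m)}(G)$. Their minima over all rank-$k$ matrices in $\F_q^{k\times n}$ are $T_q^{\max}(n,k,m)$ and $T_q^{\avg}(n,k,m)$.
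\end{definition}

When $q$ or $n$ is omitted, we take the infimum over that parameter. For example, $T^{\avg}(k,m)=\inf_{q,n}T_q^{\avg}(n,k,m)$. After rearranging the sums, \cite[Theorem~4.3]{GPZ} reads
\begin{equation}\label{eq:GPZ}
\Tavg^{(m)}(G)\ge L(n,k,m):=\sum_{s=0}^{k-1}\frac{n}{n-s}\left(1-\frac{\binom sm}{\binom km}\right)\ge k-\frac{k-m}{m+1},
\end{equation}
and \cite[Theorem~5.1]{GPZ} states that a systematic MDS encoder has expectation
\begin{equation}\label{eq:MDS}
M_{n,k}(m):=\sum_{s=0}^{k-1}\frac{n}{n-s}\left(1-\frac{\binom sm}{\binom nm}\right)
\end{equation}
for each request of size $m$; see also \cite{BarLev}. Throughout, we write
\[
\theta:=1-\frac mk,\qquad z:=k\theta^k,\qquad \Delta=\Delta(k,m):=\frac zm=\frac km\Bigl(1-\frac mk\Bigr)^k .
\]
For a subspace $V$, let $W(V):=\{i:e_i\notin V\}$ and $w(V):=|W(V)|$. The proportion of requests $I$ with $E_I\subseteq V$ is $P(V):=p_{w(V)}$, where
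\[
p_w:=\binom{k-w}{m}\Big/\binom km=\binom{k-m}{w}\Big/\binom kw .
\]
The union bound and these two expressions give
\begin{equation}\label{eq:pw}
1-\frac{mw}{k}\le p_w\le\min\Bigl\{\Bigl(1-\frac wk\Bigr)^m,\ \theta^w\Bigr\}.
\end{equation}

We denote by $\mu$ the distribution of a random column of $G$. Every distribution with rational probabilities and spanning support arises from some encoder. Extending the field does not change $\tau_I(G)$. Implied constants are absolute unless stated otherwise.

\section{General formulae for the expectation}\label{sec:formulae}

\subsection{The expectation formula}

Let $U_0\subset U_1\subset\dots\subset U_k$ be the distinct members of the sequence $(V_s)$, so that $\dim U_j=j$. For a measure $\lambda$ on $\F_q^k$, take independently a Poisson number, of mean $\lambda(v)$, of copies of each vector $v$, and let $V[\lambda]$ be their span. The second identity in \eqref{eq:basic} is a form of \cite[Theorem~1]{GBRY}.

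\begin{lemma}\label{lem:basic}
We have
\begin{gather}
\Tavg^{(m)}(G)=\sum_{s\ge0}\E[1-P(V_s)],\qquad k=\sum_{s\ge0}\E[1-\mu(V_s)],\label{eq:basic}\\
k-\Tavg^{(m)}(G)=\sum_{j=0}^{k-1}\E\left[\frac{P(U_j)-\mu(U_j)}{1-\mu(U_j)}\right],\label{eq:chain}\\
\Tavg^{(m)}(G)=\int_0^\infty\E\bigl[1-P(V[t\mu])\bigr]\,dt.\label{eq:poisson}
\end{gather}
\end{lemma}

\begin{proof}
The first identity is the tail-sum formula. Given $V_s$, the next draw raises the dimension with probability $1-\mu(V_s)$, and this happens exactly $k$ times. This gives the second identity. To obtain \eqref{eq:chain}, subtract the two and note that, given $U_j$, the expected number of indices $s$ with $V_s=U_j$ is $1/(1-\mu(U_j))$. Finally, $V[t\mu]$ is the span of a Poisson number of draws with mean $t$, and $\int_0^\infty e^{-t}t^s/s!\,dt=1$.
\end{proof}

\subsection{Concavity of the expected rank}

Put $r(\lambda):=\E[\dim V[\lambda]]$, and let $r_s(\nu)$ be the expected rank of $s$ independent samples from a distribution $\nu$. For a subspace $V$, let $\cP(V)$ be the partition of $\F_q^k\setminus V$ into the classes $(V+\langle v\rangle)\setminus V$. The next lemma is the concavity of \cite{Dughmi,DRY}, in the form that we need.

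\begin{lemma}\label{lem:concave}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every distribution $\nu$ and every $s\ge1$,
\[
\E[\nu(V_{s-1})-\mu(V_{s-1})]\le\frac{r_s(\mu)-r_s(\nu)}{s}.
\]
\item The derivatives of $r$ in the direction of a signed measure $\xi$ are
\[
\partial_\xi r(\lambda)=\E\sum_{K\in\cP(V[\lambda])}\xi(K),\qquad
\partial_\xi^2 r(\lambda)=-\E\sum_{K\in\cP(V[\lambda])}\xi(K)^2 .
\]
In particular, $r$ is concave.
\end{enumerate}
\end{lemma}

\begin{proof}
For all vectors $x,y$,
\begin{equation}\label{eq:two}
\dim(V+\langle x,y\rangle)=\dim V+\one[x\notin V]+\one[y\notin V]-\sum_{K\in\cP(V)}\one[x\in K]\one[y\in K].
\end{equation}
Let $a_j$ be the expected rank of $s-j$ samples from $\mu$ together with $j$ samples from $\nu$. For $0<j<s$, let $V$ be spanned by $s-j-1$ samples from $\mu$ and $j-1$ from $\nu$. By \eqref{eq:two},
\[
a_{j+1}-2a_j+a_{j-1}=-\E\sum_{K\in\cP(V)}(\mu(K)-\nu(K))^2\le0 .
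\]
Hence $a_0-a_1\le(a_0-a_s)/s$, which is (i). For a Poisson variable $N$ and a bounded function $h$, the derivative of $\E[h(N)]$ with respect to the mean is $\E[h(N+1)-h(N)]$. Applying this rule once, and then twice together with \eqref{eq:two}, gives (ii).
\end{proof}

We write $\beta$ for the counting measure on $\{e_1,\dots,e_k\}$. By (ii), $\partial_\beta r(\lambda)=\E[w(V[\lambda])]$.

\section{General bounds}\label{sec:bounds}

We first bound the saving of every encoder in terms of a random matching problem that depends only on $k$ and $m$.

\begin{definition}
Let $A_1,A_2,\dots$ be independent uniform $m$-subsets of $[k]$. Let $N_s$ be the largest number of sets among $A_1,\dots,A_s$ that have distinct representatives, and put
\[
\delta_s:=\min\{s,k\}-\E[N_s].
\]
Let $\nu_m$ be the distribution of a uniform vector of $E_{A_1}$.
\end{definition}

Note that $\delta_1=0$. If $E_I\not\subseteq V$, at most a fraction $1/q$ of $E_I$ lies in $V$. Hence
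\begin{equation}\label{eq:nu}
(1-1/q)(1-P(V))\le 1-\nu_m(V)\le 1-P(V).
\end{equation}

\begin{theorem}\label{thm:compare}
For every $G\in\F_q^{k\times n}$ of rank $k$ and every $1\le m\le k$,
\begin{align}
\Tavg^{(m)}(G)&\ge k-\sum_{s\ge2}\frac{\delta_s}{s},\label{eq:first}\\
\Tavg^{(m)}(G)&\ge k-\frac12-\frac12\sum_{s\ge2}\frac{\delta_s}{s}\sqrt{\frac{k}{s-1}}.\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}
Put $T:=\Tavg^{(m)}(G)$ and work over an extension field $\F_Q$. Given $A_1,\dots,A_s$, the matrix of $s$ samples from $\nu_m$ has a minor of order $N_s$ that is a nonzero polynomial in its free entries. The Schwartz--Zippel lemma gives
\begin{equation}\label{eq:SZ}
r_s(\nu_m)\ge(1-k/Q)\,\E[N_s].
\end{equation}
Apply Lemma~\ref{lem:concave}(i) with $\nu=\nu_m$. Using $P(V)\le\nu_m(V)$ and $r_s(\mu)\le\min\{s,k\}$, and letting $Q\to\infty$, we get
\[
\E[P(V_{s-1})-\mu(V_{s-1})]\le\delta_s/s .
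\]
By \eqref{eq:basic}, summing over $s$ proves \eqref{eq:first}.

For \eqref{eq:second}, put $\rho(t):=r(t\mu)$. The concave function $r$ lies below its tangent at $t\mu$. Thus, for all $u\ge0$,
\[
r(u\nu_m)\le\rho(t)-t\rho'(t)+u\,\E\bigl[1-P(V[t\mu])\bigr].
\]
Set $u=\alpha t^2$, divide by $t^2$ and integrate over $t>0$. Since $(\rho-t\rho')/t^2=-(\rho/t)'$ has integral $\rho'(0)\le1$, formula \eqref{eq:poisson} gives
\[
2\sqrt\alpha\,J\le1+\alpha T,\qquad\text{where}\quad
J:=\frac14\int_0^\infty\frac{r(u\nu_m)}{u^{3/2}}\,du=\frac14\sum_{s\ge1}r_s(\nu_m)\frac{\Gamma(s-\frac12)}{s!}.
\]
The choice $\alpha=J^{-2}$ yields $T\ge J^2$. Replacing $r_s(\nu_m)$ by $\min\{s,k\}$ in $J$ and integrating by parts gives
\[
J_0:=\frac12\int_0^\infty\Pr[\mathrm{Poisson}(u)<k]\,\frac{du}{\sqrt u}=\frac{\Gamma(k+\frac12)}{\Gamma(k)}.
\]
Letting $Q\to\infty$ in \eqref{eq:SZ}, we obtain
\[
T\ge\Bigl(J_0-\frac14\sum_{s\ge2}\delta_s\frac{\Gamma(s-\frac12)}{s!}\Bigr)^2\ge J_0^2-\frac{J_0}2\sum_{s\ge2}\delta_s\frac{\Gamma(s-\frac12)}{s!}.
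\]
Log-convexity of $\Gamma$ gives $k-\frac12\le J_0^2\le k$ and $\Gamma(s-\frac12)\le\Gamma(s)/\sqrt{s-1}$. This proves \eqref{eq:second}.
\end{proof}

We estimate $\delta_s$ by counting violations of Hall's condition, a method going back to Erd\H os and R\'enyi \cite{ER}. The estimates have to be uniform in $k$. In the rest of this section, $m_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:sum}
Let $m_0\le m<k\le s$ and put $b(x):=s-k+x+1$. Then
\[
\sum_{m\le x<k/2}\binom kx\binom{s}{b(x)}\Bigl(\frac xk\Bigr)^{m\,b(x)}\le2^{-m}\theta^s .
\]
\end{lemma}

\begin{proof}
Write $b=b(x)$. Since $x\le b$ and $s/b\le k/x$, both binomial coefficients are at most $(ek/x)^b$. Each term is therefore at most $(e^22^{2-m})^b\le8^{-b}$, and the sum is at most $8^{-(s-k+m)}$. If the sum is nonempty, then $m<k/2$. In this case $\theta\ge4^{-m/k}\ge1/2$, so $\theta^s\ge4^{-m}2^{-(s-k)}$.
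\end{proof}

\begin{proposition}\label{prop:hall}
Let $m_0\le m<k$. Then:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\delta_s\le(1+1/m)\,k\theta^s$ for $s\ge k$;
\item $\delta_s\le s\theta^k/m^2$ for $s\le k-k/m^2$;
\item $\delta_s\le\delta_k$ for $s\le k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Consider the transversal matroid on $[k]$ defined by $A_1,\dots,A_s$. Its nullity $k-N_s$ is at most its number of circuits. By Hall's theorem, a circuit $W$ of size $w$ meets exactly $w-1$ of the sets $A_j$. These can be matched with $W\setminus\{i_0\}$, for any $i_0\in W$.

There is a spanning tree on $W$ whose edges lie in distinct sets $A_j$. Indeed, grow it from $i_0$. A proper subset $W'\ni i_0$ of $W$ meets at least $|W'|$ sets, and only $|W'|-1$ sets are matched into $W'$. Hence some set meeting $W'$ is matched to a new vertex, which we attach through this set.

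A fixed pair lies in $A_j$ with probability at most $(m/k)^2$. By Cayley's formula, the expected number of circuits of size $w$ is at most
\[
\frac{k^w}{w!}\,w^{w-2}s^{w-1}\Bigl(\frac mk\Bigr)^{2(w-1)}\theta^{w(s-w+1)}
\le k\theta^s\Bigl(em^2\,\frac sk\,\theta^{s-w}\Bigr)^{w-1}.
\]
Here we used $w^w/w!\le e^{w-1}$ and $w(s-w+1)=s+(w-1)(s-w)$. For $w\le k/2$ we have $\frac sk\theta^{s-w}\le\frac sk e^{-ms/(2k)}\le e^{-m/2}$. These sizes thus contribute at most $(1+O(m^2e^{-m/2}))k\theta^s$.

For $w>k/2$, put $x=k-w$. The complement of the circuit contains $b(x)\ge1$ of the sets, so $x\ge m$. By Lemma~\ref{lem:sum}, these sizes contribute at most $2^{-m}\theta^s$.

(ii) If $N_s<s$, then some $x+1$ of the sets lie in a common set of size $x$, where $m\le x\le s-1$. By Lemma~\ref{lem:sum}, applied with $k$ sets, this happens for some $x<k/2$ with probability at most $2^{-m}\theta^k$. For $x\ge k/2$, put $w=k-x$. Then $2\le w\le k/2$ and $w\ge k/m^2$, and the probability is at most
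\[
\binom kw\binom{k}{w-1}\theta^{w(k-w+1)}
\le(em^2)^{2w}\theta^ke^{-m(w-1)/2}
\le\theta^k\bigl(e^4m^8e^{-m/2}\bigr)^{w-1}.
\]
Summing over $w$ gives $\Pr[N_s<s]\le\theta^k/m^2$, and $\delta_s\le s\Pr[N_s<s]$.

(iii) The sequence $s-N_s$ is nondecreasing.
\end{proof}

\begin{corollary}\label{cor:lower}
There is an absolute constant $C$ such that $k-\Tavg^{(m)}(G)\le C\Delta$ for every encoder $G$ and every $1\le m\le k$. If $m_0\le m<k$, then
\[
k-\Tavg^{(m)}(G)\le\min\Bigl\{\Bigl(1+\frac6m\Bigr)\Delta,\ \ \frac12+\Bigl(\frac12+O\Bigl(\frac1m\Bigr)\Bigr)\Delta\Bigr\}.
\]
\end{corollary}

\begin{proof}
Let $m_0\le m<k$ and insert Proposition~\ref{prop:hall} in \eqref{eq:first}. Since $\sum_{s\ge k}\theta^s=\Delta$, the terms with $s\ge k$ contribute at most $(1+1/m)\Delta$. The terms with $s\le k-k/m^2$ contribute at most $\Delta/m$. There are fewer than $k/m^2$ intermediate terms, each at most $2\delta_k/k\le4\theta^k$. This gives the first bound.

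The second follows in the same way from \eqref{eq:second}. The extra factor $\sqrt{k/(s-1)}$ is at most $1+1/m$ for $s\ge k$ and at most $2$ for the intermediate terms, and its sum over $2\le s\le k$ is at most $2k$.

For $m=k$, the first assertion is contained in \eqref{eq:GPZ}. For $m<\min\{m_0,k\}$, we have $\theta^k\ge(m+1)^{-(m+1)}$, because $(1-m/k)^k$ increases with $k$. Then \eqref{eq:GPZ} bounds the saving by $k/m\le m_0^{m_0}\Delta$.
\end{proof}

\section{Encoders with sparse and dense columns}\label{sec:mixed}

To match Corollary~\ref{cor:lower}, we mix the distribution $\nu_m$ with a small proportion of uniform vectors. By \eqref{eq:basic}, any delay of such an encoder in full recovery is a gain for requests of size $m$. It is therefore enough to bound the full-recovery time from below.

\begin{proposition}\label{prop:mixed}
Let $1\le m<k$ and let $\varepsilon\in(0,1)$ be rational. Let $X_s:=k-|A_1\cup\dots\cup A_s|$, and let $Y_s\sim\mathrm{Bin}(s,\varepsilon)$ be independent of $X_s$. Then
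\begin{equation}\label{eq:mixed}
k-T^{\max}(k,m)\ge\frac{\varepsilon}{1-\varepsilon}\sum_{s\ge k}\Pr[X_s>Y_s].
\end{equation}
Consequently,
\begin{equation}\label{eq:mixed2}
k-T^{\max}(k,m)\ge\max\Bigl\{\frac{z}{e(1+z)(m+1)},\ \frac{\Delta}{400}\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $G$ have column distribution $\mu=(1-\varepsilon)\nu_m+\varepsilon\nu_k$ over $\F_q$, where $\nu_k$ is uniform on $\F_q^k$. By symmetry, $\Tmax^{(m)}(G)=\Tavg^{(m)}(G)$. Formulae \eqref{eq:basic} and \eqref{eq:nu}, for the request sizes $m$ and $k$, give
\[
\frac{k}{1-1/q}\ge(1-\varepsilon)\Tmax^{(m)}(G)+\varepsilon\,\E[\tau_{[k]}(G)].
\]
Generate the $j$-th draw uniformly in $\F_q^k$ with probability $\varepsilon$, and uniformly in $E_{A_j}$ otherwise. Let $Y_s$ count the draws of the first kind among the first $s$. The projection of $V_s$ onto the $X_s$ uncovered coordinates has dimension at most $Y_s$. Hence
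\[
\E[\tau_{[k]}(G)]\ge k+\sum_{s\ge k}\Pr[X_s>Y_s].
\]
Letting $q\to\infty$ proves \eqref{eq:mixed}.

The mean of $X_s$ is $z_s:=k\theta^s$, and its variance is at most $z_s$ because $p_2\le\theta^2$. For $s\ge k$, the second moment inequality gives $\Pr[X_s\ge1]\ge z_s/(1+z)$. Take $\varepsilon=1/k$ and keep only the event $\{X_s\ge1,\,Y_s=0\}$. The right-hand side of \eqref{eq:mixed} is then at least
\[
\frac{k}{(k-1)(1+z)}\sum_{s\ge k}\theta^s\Bigl(1-\frac1k\Bigr)^s
=\frac{(1-1/k)^{k-1}\theta^k}{(1+z)\bigl(1-\theta(1-1/k)\bigr)}
\ge\frac{z}{e(1+z)(m+1)} .
\]
For $z\le64$, this is at least $\Delta/400$.

For $z>64$, take $\varepsilon=z/(64k)$. Here $m<k/2$, since otherwise $z\le k2^{-k}$. For $k\le s\le k+k/m$ we thus have $z_s\ge z/4\ge16$ and $\E[Y_s]\le z/32$. By the inequalities of Chebyshev and Markov, each of the events $X_s\le z/8$ and $Y_s\ge z/8$ has probability at most $1/4$. There are at least $k/m$ such values of $s$, so \eqref{eq:mixed} gives a saving of at least $\varepsilon k/(2m)=\Delta/128$.
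\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le m\le k$,
\[
k-C\,\frac km\Bigl(1-\frac mk\Bigr)^k\le T^{\avg}(k,m)\le T^{\max}(k,m)\le k-\frac1{400}\cdot\frac km\Bigl(1-\frac mk\Bigr)^k .
\]
\end{theorem}

\begin{proof}
Combine Corollary~\ref{cor:lower} and Proposition~\ref{prop:mixed}. For $m=k$, the upper bound follows by letting $n\to\infty$ in \eqref{eq:MDS}.
\end{proof}

\begin{example}
Let $k=3$ and $m=2$. Then $\delta_2=0$ and $\delta_s=3^{1-s}$ for $s\ge3$. Formula \eqref{eq:first}, and formula \eqref{eq:mixed} with $\varepsilon=1/3$, give
\[
2.950<\frac{25}6-3\ln\frac32\le T^{\avg}(3,2)\le T^{\max}(3,2)\le3-\frac4{189}<2.979 .
\]
For unrestricted length, \eqref{eq:GPZ} gives $8/3$. The values of MDS encoders and of balanced quasi-arcs both tend to $3$ \cite{GPZ}, so neither family is asymptotically optimal for two symbols.
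\end{example}

Once $m$ exceeds $\ln k$ by a constant factor, the first bound in \eqref{eq:mixed2} is asymptotically sharp. We prove this by showing that only coordinate hyperplanes matter in \eqref{eq:chain}.

\begin{theorem}\label{thm:large}
Fix $\gamma>0$. As $k\to\infty$, uniformly for $(1+\gamma)\ln k\le m<k$, both $T^{\avg}(k,m)$ and $T^{\max}(k,m)$ are equal to
\[
k-\Bigl(\frac1e+o(1)\Bigr)\frac km\Bigl(1-\frac mk\Bigr)^k .
\]
\end{theorem}

\begin{proof}
In this range $m\to\infty$ and $m^2ke^{-m}\to0$. In particular $z\to0$, and \eqref{eq:mixed2} gives the upper bound. For the lower bound, fix any $G$. Let $\Sigma_w$ be the contribution to \eqref{eq:chain} of the subspaces $U_j$ with $w(U_j)=w$ and $\mu(U_j)<p_w$. All other contributions are nonpositive.

A subspace $H$ with $w(H)=1$ is a coordinate hyperplane. It occurs in the chain only if the first $k-1$ draws lie in $H$. Writing $h=\mu(H)$, we get
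\[
\Sigma_1\le k\max_{0\le h\le\theta}\frac{h^{k-1}(\theta-h)}{1-\theta}=\Bigl(1-\frac1k\Bigr)^{k-1}\Delta .
\]

Now fix $W\subseteq[k]$ of size $w$, with $2\le w\le k-m$, and put $E:=E_{[k]\setminus W}$. Call the step from $U_l$ to $U_{l+1}$ a \emph{hit} if $\mu(U_l+E)<p_w$ and $U_{l+1}\subseteq U_l+E$. Given the past, a hit has probability at most $p_w$, since
\[
\frac{\mu(U_l+E)-\mu(U_l)}{1-\mu(U_l)}\le\mu(U_l+E).
\]
Suppose that $W(U_j)=W$ and $\mu(U_j)<p_w$. As $l$ goes from $0$ to $j\le k-1$, the dimension of $U_l\cap E$ increases $k-w$ times. Each of these steps is a hit, because $U_l+E\subseteq U_j$. At most $w$ members of the chain satisfy $W(U_j)=W$, and each contributes at most $p_w$. Therefore
\[
\Sigma_w\le w\binom kw p_w\,\Pr[\mathrm{Bin}(k-1,p_w)\ge k-w].
\]

For $w>k/2$, put $x=k-w$. The last probability is at most $\binom{k-1}{x}p_w^x\le\binom k{x+1}p_w^x$. Lemma~\ref{lem:sum} then gives $\sum_{w>k/2}\Sigma_w\le2^{-m}z=o(\Delta)$.

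For $2\le w\le k/2$, we use $1-p_w\le mw/k$ to bound the same probability by
\[
p_w^{k-w}\sum_{i=0}^{w-1}\frac{(mw)^i}{i!}\le p_w^{k-w}(2em)^{w-1}.
\]
Since $w\binom kw=k\binom{k-1}{w-1}\le k(2ek/w)^{w-1}$ and $p_w\le\theta^w$, we obtain
\[
\Sigma_w\le z\Bigl(4e^2m\,\frac kw\,\theta^{k-w}\Bigr)^{w-1}.
\]
The expression in parentheses is $O(mke^{-m})$ for $w\le k/m$, and $O(m^2e^{-m/2})$ for $k/m<w\le k/2$. Both are $o(1/m)$, so these terms also sum to $o(\Delta)$.
\end{proof}

\section{LT encoders for requests of fixed size}\label{sec:lt}

For fixed $m$ and $k\to\infty$, we have $\Delta/k\to e^{-m}/m$. We show that the constant $1/2$ in Corollary~\ref{cor:lower} is then sharp for large $m$.

Let $\Omega(x)=\sum_{j\ge1}\Omega_jx^j$ be a polynomial of degree at least two, with nonnegative rational coefficients, $\Omega(1)=1$ and $\Omega_1>0$. A random column of the LT encoder $G_{\Omega,k}$ \cite{Luby} is, with probability $\Omega_j$, the characteristic vector of a uniform $j$-subset of $[k]$.

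We use the rank formula of Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien \cite[Theorem~1.1]{CEGHR}. Its version for independent columns is \cite[Lemma~5]{BEG}. Passing to a Poisson number of columns changes the expected rank by $o(k)$.

\begin{theorem}[\cite{CEGHR,BEG}]\label{thm:rank}
Let $\Xi(x)=\sum_{j\ge1}\Xi_jx^j$ be a fixed polynomial with nonnegative coefficients. For each $j$, take a Poisson number, of mean $\Xi_jk$, of characteristic vectors of uniform $j$-subsets of $[k]$, all independently. Over any fixed finite field, their expected rank divided by $k$ tends to $1-\max_{[0,1]}\Phi$ as $k\to\infty$, where
\[
\Phi(x):=e^{-\Xi'(x)}+(1-x)\Xi'(x)+\Xi(x)-\Xi(1).
\]
\end{theorem}

As in \cite{BEG}, we pass from rank to recovery by perturbing the columns of weight one. Put
\[
f(y):=y+y\ln(1/y),\qquad g(y):=1-\Omega(1-y),
\]
with $f(0)=0$, and let $y(t)$ be the largest minimizer of $tg-f$ on $[0,1]$.

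\begin{lemma}\label{lem:lt}
Over any fixed finite field, and for every $t_0>0$,
\[
\limsup_{k\to\infty}\frac{\Tmax^{(m)}(G_{\Omega,k})}{k}\le t_0+m\int_{t_0}^\infty y(t)\,dt .
\]
\end{lemma}

\begin{proof}
Let $0\le\eta<t\Omega_1$ and $\Xi(x)=t\Omega(x)-\eta x$. Then $\Phi'(x)=\Xi''(x)(1-x-e^{-\Xi'(x)})$ is positive for small $x>0$ and negative near $1$. Every maximizer of $\Phi$ thus satisfies $1-x=e^{-\Xi'(x)}$. Moreover, $e^{-a}+ay\ge f(y)$, with equality for $y=e^{-a}$. Hence Theorem~\ref{thm:rank} gives
\[
\lim_{k\to\infty}\frac{r(tk\mu-\eta\beta)}{k}=1+\min_{y\in[0,1]}\bigl(tg(y)-\eta y-f(y)\bigr).
\]
Let $y_\eta$ attain this minimum. By concavity,
\[
\eta\,\E[w(V[tk\mu])]\le r(tk\mu)-r(tk\mu-\eta\beta),
\]
so $\limsup_k\E[w(V[tk\mu])]/k\le y_\eta$ for $\eta>0$. As $\eta\to0$, every limit point of $y_\eta$ minimizes $tg-f$. The upper limit is therefore at most $y(t)$.

Now use \eqref{eq:poisson}, the symmetry of the encoder, and $1-P(V)\le\min\{1,m\,w(V)/k\}$. The reverse Fatou lemma applies because $\E[w(V[tk\mu])]/k\le e^{-t\Omega_1}$.
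\end{proof}

\begin{theorem}\label{thm:fixed}
Let $q$ be a prime power and let $m$ exceed a suitable absolute constant. As $k\to\infty$, the upper and lower limits of $T_q^{\avg}(k,m)/k$ and of $T_q^{\max}(k,m)/k$ are all of the form
\[
1-\frac{e^{-m}}{2m}+O\Bigl(\frac{e^{-m}}{m^2}\Bigr).
\]
\end{theorem}

\begin{proof}
The lower bound follows from Corollary~\ref{cor:lower}. For the upper bound, we combine one dominant column weight with the tail of Luby's soliton distribution. Let $a:=\lceil3m/4\rceil$ and $D':=\lceil e^{3m}\rceil$. Let $D$ be the least integer for which the harmonic number $H_{D-1}$ is at least $2a-m$. Then $D=\Theta(e^{m/2})$ and $H_{D-1}=2a-m+O(e^{-m/2})$. Define
\[
\Omega(x):=8^{-m}x+\omega x^a+\frac12\sum_{j=D}^{D'}\frac{x^{j+1}}{j(j+1)},
\]
where $\omega=1-O(e^{-m/2})$ is chosen so that $\Omega(1)=1$. Put $y_1:=e^{-2m/3}$, $y_2:=e^{-2m}$ and $\varepsilon:=e^{-m/7}$.

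We first estimate $g$ for $0<y\le y_1$. Here $a\omega(1-y)^{a-1}=a+O(me^{-m/2})$ and
\[
\sum_{j\ge D}\frac{(1-y)^j}{j}=\ln\frac1y-H_{D-1}+O(Dy),\qquad Dy=O(e^{-m/6}).
\]
The terms with $j>D'$ sum to at most $1/(D'y)$, which is at most $e^{-m}$ when $y\ge y_2$. Consequently,
\begin{align}
g'(y)&\le\tfrac12\bigl(m+\ln(1/y)\bigr)+\varepsilon&&(0<y\le y_1),\label{eq:gup}\\
g'(y)&\ge\tfrac12\bigl(m+\ln(1/y)\bigr)-\varepsilon&&(y_2\le y\le y_1).\label{eq:glow}
\end{align}

For $y\ge y_1$, we claim that $1-(1-y)^a\ge f(y)$. If $y\le m^{-2}$, the left-hand side is at least $(a-1)y\ge(1+2m/3)y\ge f(y)$. If $m^{-2}\le y\le m^{-1/2}$, it is at least $\frac12\min\{ay,1\}\ge\frac12\sqrt m\,y\ge f(y)$. If $y\ge m^{-1/2}$, then $(1-y)^a\le\frac12(1-y)^2\le1-f(y)$. This proves the claim. Since $\Omega(x)\le x^a+8^{-m}$, it follows that $g\ge f-8^{-m}$ on $[y_1,1]$.

Set $t_0:=1-(\frac12-2\varepsilon)e^{-m}$. Integrating \eqref{eq:gup} gives $g(e^{-m})-f(e^{-m})\le-(\frac12-\varepsilon)e^{-m}$. For $y\ge y_1$ we therefore have
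\[
t_0g(y)-f(y)\ge-(1-t_0)-8^{-m}>t_0g(e^{-m})-f(e^{-m}).
\]
As $g$ is increasing, the inequality between the outer terms persists when $t_0$ is replaced by any $t\ge t_0$. Thus $y(t)<y_1$ for $t\ge t_0$. Also $y(t)>0$, because $f'(0^+)=\infty$. Hence $y=y(t)$ satisfies $tg'(y)=\ln(1/y)$.

If $y(t)<y_2$, then $g'(y(t))\ge g'(y_2)\ge7m/5$, so $y(t)\le e^{-7mt/5}$. Otherwise \eqref{eq:glow} gives $t<2$ and $y(t)\le\exp(-(m-2\varepsilon)t/(2-t))$. With the substitution $v=t/(2-t)$, whose value at $t_0$ is $v_0=1-O(e^{-m})$, we get
\[
m\int_{t_0}^\infty y(t)\,dt\le2m\int_{v_0}^\infty\frac{e^{-(m-2\varepsilon)v}}{(1+v)^2}\,dv+O(e^{-7m/5})
=e^{-m}\Bigl(\frac12-\frac1{2m}+O\Bigl(\frac1{m^2}\Bigr)\Bigr).
\]
The last step uses $(1+v)^{-2}=\frac14-\frac14(v-1)+O((v-1)^2)$. Adding $t_0$ and applying Lemma~\ref{lem:lt} completes the proof.
\end{proof}

\section{Systematic MDS encoders at fixed rate}\label{sec:mds}

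In this section $0<R<1$ is fixed, and constants may depend on $R$. Define
\[
\kappa(R):=\frac{1-R}{R}\ln\frac1{1-R}=1-\sum_{j\ge1}\frac{R^j}{j(j+1)},\qquad
F(\sigma):=\frac{1-\sigma^m}{1-\sigma}.
\]
The function $\kappa$ is positive and decreasing, and $F$ is increasing. By \eqref{eq:MDS}, $M_{n,k}(m)/n\to\int_0^RF$ when $m$ is fixed, $k\to\infty$ and $k/n\to R$.

Keep each column of $G$ independently with probability $\sigma$, and let $V^\sigma$ be the resulting span. Substituting $\sigma=1-e^{-t/n}$ in \eqref{eq:poisson} gives
\begin{equation}\label{eq:bernoulli}
\frac{\Tavg^{(m)}(G)}{n}=\int_0^1\frac{\E[1-P(V^\sigma)]}{1-\sigma}\,d\sigma .
\end{equation}
For $0<\sigma<1$ and $0\le y\le1$, put
\[
\psi(\sigma,y):=\sup_{d\in\mathbb Z_{\ge0}}\Bigl(1-(1-\sigma)^d-\frac{d\sigma y}{1-\sigma}\Bigr)\ge0 .
\]
In the next lemma we reveal a few random information symbols. This device, known as pinning, is also used in \cite{CEGHR}.

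\begin{lemma}\label{lem:integer}
Let $\eta>0$ and let $Z:=V[\eta\beta]$ be independent of $V^\sigma$. Put $\rho(\sigma):=\E[\dim(V^\sigma+Z)]$ and $y_\sigma:=\E[w(V^\sigma+Z)]/k$. For $0<\sigma<1$:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\rho(\sigma)-\sigma\rho'(\sigma)\ge k\,\psi(\sigma,y_\sigma)$;
\item $\E[1-P(V^\sigma)]\ge1-(1-y_\sigma)^m-m\sqrt n/(\eta k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t=-\ln(1-\sigma)$, let $d\ge0$ be an integer, and put $\xi:=d\beta-n\mu$. Consider $h(u):=r(tn\mu+\eta\beta+u\xi)$ for $0\le u\le t$. The measure $\xi$ takes integer values, so $-\xi(K)^2\le\xi(K)$ for every set $K$. Lemma~\ref{lem:concave}(ii) gives $h''\le h'$. Hence $h'(u)\le e^uh'(0)$, and
\[
h(t)-h(0)\le(e^t-1)h'(0)=\frac{\sigma}{1-\sigma}\,h'(0).
\]
Now substitute $h(0)=\rho(\sigma)$, $h'(0)=dky_\sigma-(1-\sigma)\rho'(\sigma)$ and $h(t)\ge k(1-(1-\sigma)^d)$.

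(ii) Let $Y:=\eta^{-1}\bigl(\E_Z[\dim(V^\sigma+Z)]-\dim V^\sigma\bigr)$. The derivative of $\E_Z[\dim(V^\sigma+Z)]$ in $\eta$ is $\E_Z[w(V^\sigma+Z)]$, which is nonincreasing. Thus $Y\le w(V^\sigma)$ and $\E[Y]\ge ky_\sigma$. Adding or removing one column changes $Y$ by at most $1/\eta$, so the Efron--Stein inequality gives $\operatorname{Var}Y\le n/\eta^2$. Therefore $\E[(ky_\sigma-w(V^\sigma))_+]\le\sqrt n/\eta$. The claim follows from \eqref{eq:pw}, since $y\mapsto1-(1-y)^m$ is increasing and $m$-Lipschitz.
\end{proof}

Put $\Lambda:=R^2F(R)$ and $B(\sigma):=\min\{F(\sigma),\Lambda/\sigma^2\}$. Then $B=F$ on $(0,R]$ and $B=\Lambda/\sigma^2$ on $[R,1)$, and $B\le1/(1-R)$ everywhere.

\begin{lemma}\label{lem:pointwise}
There is a constant $C_R'$ such that, for $m$ sufficiently large in terms of $R$, and for all $0<\sigma<1$ and $0\le y\le1$,
\begin{equation}\label{eq:pointwise}
\frac{1-(1-y)^m}{1-\sigma}+\frac{\Lambda}{\sigma^2}\,\psi(\sigma,y)\ge B(\sigma)-C_R'\,e^{-m\kappa(R)} .
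\end{equation}
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(R)$ and $B=B(\sigma)$. Fix $\varepsilon\in(0,1)$ with $e^{-\kappa/(4\varepsilon)}\le(1-R)^2/4$.

Suppose first that $y\ge\varepsilon$, and put $x=1-y$. If $x\le\sigma$, the first term of \eqref{eq:pointwise} is already at least $F(\sigma)$. If $x>\sigma$, the choice $d=1$ gives $\psi\ge\sigma(x-\sigma)/(1-\sigma)$. The left-hand side is then at least
\[
F(\sigma)+\frac{x-\sigma}{1-\sigma}\Bigl(\frac\Lambda\sigma-mx^{m-1}\Bigr),
\]
and this is at least $F(\sigma)$ as soon as $m(1-\varepsilon)^{m-1}\le R^2$.

Now suppose that $y<\varepsilon$. Put $u:=1-(1-y)^m$ and $\sigma_*:=\min\{\sigma,R\}$, so that $B\sigma\le\sigma_*/(1-\sigma_*)$. Given $\ell\ge0$, take $d=\lfloor\ell/(B\sigma)\rfloor$. Then
\[
(1-\sigma)^d\le(1-\sigma_*)^d\le\frac{e^{-\ell\kappa(\sigma_*)}}{1-\sigma_*}\le\frac{e^{-\ell\kappa}}{1-R}.
\]
Since $\Lambda/\sigma^2\ge B$ and $\psi\ge0$, the left-hand side of \eqref{eq:pointwise} is at least
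\begin{equation}\label{eq:ell}
B+\frac{u-\ell y}{1-\sigma}-\frac{e^{-\ell\kappa}}{(1-R)^2}.
\end{equation}
If $y\le m^{-2}$, then $u\ge(m-1)y$, and $\ell=m-1$ gives the claim. Otherwise take $\ell=u/(2y)$ and use $u\ge\frac12\min\{my,1\}$. For $m^{-2}<y\le1/m$ we have $u\ge1/(2m)$ and $\ell\ge m/4$. For $1/m<y<\varepsilon$ we have $u\ge1/2$ and $\ell\ge1/(4\varepsilon)$. In both cases $u/2\ge e^{-\ell\kappa}/(1-R)^2$ for large $m$, so \eqref{eq:ell} is at least $B$.
\end{proof}

\begin{theorem}\label{thm:rate}
For every $0<R<1$ there are $c_R,C_R,m_R>0$ with the following property. Fix $m\ge m_R$, and let $k\to\infty$ with $k/n\to R$. Then
\[
\frac{c_R}{m^2}\,e^{-m\kappa(R)}-o(1)\le\frac{M_{n,k}(m)-T^{\avg}(n,k,m)}{k}\le C_R\,e^{-m\kappa(R)}+o(1).
\]
\end{theorem}

\begin{proof}
Let $G$ be any encoder, and apply Lemma~\ref{lem:integer} with $\eta=k^{-1/4}$. Since $\rho(1)=k$ and $\rho(\sigma)\le n\sigma+k\eta$,
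\[
\int_{\sqrt\eta}^1\frac{\psi(\sigma,y_\sigma)}{\sigma^2}\,d\sigma
\le\frac1k\int_{\sqrt\eta}^1\frac{\rho-\sigma\rho'}{\sigma^2}\,d\sigma
=\frac{\rho(\sqrt\eta)}{k\sqrt\eta}-1\le\frac1R-1+o(1).
\]
Integrate \eqref{eq:pointwise}, with $y=y_\sigma$, over $[\sqrt\eta,1-\sqrt\eta]$. The error in Lemma~\ref{lem:integer}(ii) contributes at most $m\sqrt n/(\eta^{3/2}k)=o(1)$. By \eqref{eq:bernoulli}, uniformly in $G$ and $q$,
\[
\frac{\Tavg^{(m)}(G)}n+\Lambda\Bigl(\frac1R-1\Bigr)\ge\int_0^1B(\sigma)\,d\sigma-C_R'e^{-m\kappa(R)}-o(1).
\]
As $\int_0^1B=\int_0^RF+\Lambda(1/R-1)$, this proves the right-hand inequality.

For the left-hand inequality, put
\[
d:=\Bigl\lceil\frac{m(1-R)}R\Bigr\rceil+1,\qquad
\alpha:=\frac{1-R}d,\qquad \zeta:=\alpha(1-R)^d,\qquad \sigma_0:=R(1-\zeta).
\]
Let $G=(I_k\mid A)$, and call its first $\lfloor\alpha k\rfloor$ rows \emph{light}. In $A$, give the light rows pairwise disjoint supports of size $d-1$, which is possible for large $k$. Give the other rows full support. Over a large enough field, we can choose the entries so that every minor of $G$ that is a nonzero polynomial in them is nonzero.

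Let $S$ be the set of columns kept with probability $\sigma$, and let $X$ be the set of light rows that vanish on $S$. If $|S|\ge k-|X|$, the rows outside $X$ can be matched into $S$, as follows. First match each systematic column in $S$ with its row. Then match each remaining light row outside $X$ with a parity column of $S$ in its support. The rows still unmatched have full support in $A$, and enough parity columns are left for them. Hence $V^\sigma=E_{[k]\setminus X}$ in this case.

For $\sigma>\sigma_0$, the ratio $(|S|+|X|)/k$ tends in probability to $\sigma/R+\alpha(1-\sigma)^d>1$. Thus $\E[1-P(V^\sigma)]\le m\alpha(1-\sigma)^d+o(1)$ for such $\sigma$. Since $G$ is systematic, the integrand of \eqref{eq:bernoulli} is at most $F(\sigma)\le m$ for every $\sigma$. It follows that
\begin{align*}
\frac{M_{n,k}(m)-\Tavg^{(m)}(G)}{n}
&\ge\int_{\sigma_0}^RF(\sigma)\,d\sigma-\frac{m\alpha}d(1-\sigma_0)^d-o(1)\\
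&\ge\zeta\left(RF(\sigma_0)-\frac md\Bigl(1+\frac{R\zeta}{1-R}\Bigr)^d\right)-o(1).
\end{align*}
Both $\zeta$ and $R^m$ are exponentially small in $m$. The factor multiplying $\zeta$ therefore differs by an exponentially small amount from
\[
\frac R{1-R}-\frac md\ge\frac{R}{(1-R)d}.
\]
Finally, $d=\Theta(m)$ and $\zeta\ge(1-R)^3e^{-m\kappa(R)}/d$, which gives the claim.
\end{proof}

\section{Discussion, comparisons, and open directions}\label{sec:discussion}

Table~\ref{tab:compare} compares our results with \eqref{eq:GPZ}. The bound \eqref{eq:GPZ} uses only the fact that $j$ columns cannot recover more than $j$ symbols. It ignores that a span containing many information vectors also tends to contain many columns, and that later draws of those columns are wasted. Lemma~\ref{lem:concave} accounts for this cost.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Regime & Quantity & Upper bound from \eqref{eq:GPZ} & Value \\
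\midrule
all $1\le m\le k$ & $k-T^{\avg}(k,m)$ & $\frac{k}{m+1}(1-\frac mk)$ & $\Theta\bigl(\frac km(1-\frac mk)^k\bigr)$\\[1mm]
$m=k/2\to\infty$ & $k-T^{\avg}(k,m)$ & $\sim1$ & $\sim2^{1-k}/e$\\[1mm]
fixed $m$ & $1-T^{\avg}(k,m)/k$ & $\sim1/m$ & $\sim e^{-m}/(2m)$\\[1mm]
fixed $m$, rate $R$ & $\bigl(M_{n,k}(m)-T^{\avg}(n,k,m)\bigr)/k$ & $\sim\frac1{(1-R)m}$ & $e^{-m\kappa(R)+O(\ln m)}$\\
\bottomrule
\end{tabular}
\caption{The optimal saving over all finite fields. In the last two rows, first $k$ and then $m$ tends to infinity.}
\label{tab:compare}
\end{table}

All our lower bounds on the expectation hold over every finite field. The matching encoders are more restricted. Those of Section~\ref{sec:mixed} need a large length and a large field, and those of Section~\ref{sec:lt} need a large length. Those of Section~\ref{sec:mds} need a large field, and we only bound their average. We have not optimized the constants in Theorem~\ref{thm:main}; for small $m$, numerical bounds should be taken directly from Theorem~\ref{thm:compare}.

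Three questions are left open. The leading constant changes from $1/2$ to $1/e$, and we expect the transition to occur when $ke^{-m}$ is of order one, but we have not described it. Theorem~\ref{thm:rate} leaves a factor $m^2$ undetermined and does not cover growing $m$. Finally, it would be interesting to find the analogue of Theorem~\ref{thm:main} over a fixed field, where full recovery itself costs more than $k$ draws.

\begin{thebibliography}{99}
\small
\bibitem{AGY} H.~Abraham, R.~Gabrys, E.~Yaakobi, Covering all bases: The next inning in DNA sequencing efficiency, \emph{Proc. IEEE ISIT} (2024), 464--469.
\bibitem{BarLev} D.~Bar-Lev, Coded information retrieval for block-structured DNA-based data storage, arXiv:2603.17154.
\bibitem{BEG} D.~Bar-Lev, O.~Elishco, R.~Gabrys, A $\pi/4$ lower bound for random access in symmetric linear ensembles under optimal decoding, arXiv:2610.38446.
\bibitem{BSGY} D.~Bar-Lev, O.~Sabary, R.~Gabrys, E.~Yaakobi, Cover your bases: How to minimize the sequencing coverage in DNA storage systems, \emph{IEEE Trans. Inf. Theory} 71 (2025), 192--218.
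\bibitem{BEGGTY} A.~Boruchovsky, O.~Elishco, R.~Gabrys, A.~Gruica, I.~Tamo, E.~Yaakobi, Making it to first: The random access problem in DNA storage, arXiv:2501.12274.
\bibitem{CEGHR} A.~Coja-Oghlan, A.~A.~Erg\"ur, P.~Gao, S.~Hetterich, M.~Rolvien, The rank of sparse random matrices, \emph{Proc. SODA} (2020); arXiv:1906.05757.
\bibitem{Dughmi} S.~Dughmi, A truthful randomized mechanism for combinatorial public projects via convex optimization, arXiv:1103.0041.
\bibitem{DRY} S.~Dughmi, T.~Roughgarden, Q.~Yan, From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions, \emph{Proc. STOC} (2011); arXiv:1103.0040.
\bibitem{ER} P.~Erd\H os, A.~R\'enyi, On random matrices, \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8 (1964), 455--461.
\bibitem{EH} H.~Esfandiari, M.~Hajiaghayi, Prophet secretary for matroids and XOS valuations: A separation at $1-1/e$ and a $0.6767$ guarantee for i.i.d. weights, arXiv:2611.06891.
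\bibitem{GBRY} A.~Gruica, D.~Bar-Lev, A.~Ravagnani, E.~Yaakobi, A combinatorial perspective on random access efficiency for DNA storage, arXiv:2401.15722.
\bibitem{GMZ} A.~Gruica, M.~Montanucci, F.~Zullo, The geometry of codes for random access in DNA storage, arXiv:2411.08924.
\bibitem{GPZ} A.~Gruica, A.~Petrillo, F.~Zullo, The generalized random access problem for linear codes, arXiv:2608.20152.
\bibitem{HBY} C.~Hofmeister, R.~Bitar, E.~Yaakobi, Random access expectation in DNA data storage: Asymptotic analysis through fountain codes, arXiv:2605.10919.
\bibitem{Kov} M.~Kova\v cevi\'c, Maximum probability of independence in transitive matroids, arXiv:2605.23291.
\bibitem{Luby} M.~Luby, LT codes, \emph{Proc. IEEE FOCS} (2002), 271--280.
\bibitem{VB} C.~V.~A.~Vlachos, D.~Bar-Lev, A hyperbolic bound for file retrieval in DNA-based data storage, arXiv:2609.36067.
\bibitem{WY} C.~Wang, E.~Yaakobi, Random access in DNA storage: Algorithms, constructions, and bounds, arXiv:2601.07053.
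\end{thebibliography}

\end{document}
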